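# Minimax Regret for Linear Contextual Combinatorial Semi-Bandits with Dependent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial semi-bandit problem with linear payoffs, a learner picks a feasible set of $k$ arms with $d$-dimensional features in each of $T$ rounds and observes a noisy reward for each. The optimal regret is known to be $\tilde\Theta(d\sqrt{kT}+dk)$ when the $k$ noises in a round are independent. Independence fails, however, whenever the rewards share a user, a day or a market. We determine the minimax regret without it. Up to logarithmic factors and the trivial cap $kT$, it equals

$$d\sqrt{kT\,\min(\rho,\ m+k/d)}+dk,$$

where $\rho\in[1,k]$ measures the dependence of the noise and $m$ is the largest number of arms exchanged along an edge of the feasible polytope. Arbitrary dependence therefore costs a factor $\sqrt k$ under general constraints, but costs nothing under matroid constraints with $k\le d$. The usual UCB and Thompson sampling algorithms miss this rate by a polynomial factor, however they are tuned. Our algorithm uses a nuclear-norm exploration bonus and a matrix-weighted estimator, and accesses the constraints only through linear optimization. It needs neither $m$ nor a bound on the rewards, and it adapts to $\rho$ at an additive cost of $\tilde O(dk)$.

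## 1 Introduction

We study the contextual combinatorial semi-bandit problem with linear payoff functions, or CCS problem (Qin, Chen, and Zhu 2014; Wen, Kveton, and Ashkan 2015). In every round the learner receives arms described by vectors in $\mathbb R^d$, selects $k$ of them subject to a constraint, and observes their rewards. The mean reward of an arm is an unknown linear function of its vector.

In the standard applications, the rewards of one round are dependent. The items on a recommendation page are judged by one user. Promotions sent together arrive on the same day. The links of a route carry the same traffic. For this reason, the classical non-contextual theory allows arbitrary dependence within a round (Kveton et al. 2015).

Takemura et al. (2021) proved that the optimal regret of the CCS problem is $\tilde\Theta(d\sqrt{kT}+dk)$. Their stated assumption also allows dependence. Their proof, however, uses a confidence bound that treats the $k$ observations as independent, and we show that the upper bound is false under the stated assumption alone. What remains available is $\tilde O(dk\sqrt T)$, obtained by treating a whole set as one linear bandit action. This leaves a gap of $\sqrt k$, the entire statistical benefit of choosing $k$ arms at once.

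| Noise in a round | Constraints | Known upper bound | Known lower bound | This work (tight) |
|---|---|---|---|---|
| Arbitrary | Matroids | $dk\sqrt T$ | $d\sqrt{kT}+dk$ | $d\sqrt{kT}+k\sqrt{dT}+dk$ |
| Arbitrary | General | $dk\sqrt T$ | $d\sqrt{kT}+dk$ | $dk\sqrt T$ |
| Level $\rho$ | Exchange size $m$ | $dk\sqrt T$ | $d\sqrt{kT}+dk$ | $d\sqrt{kT\min(\rho,m+k/d)}+dk$ |

*Table 1: Regret with dependent rewards, omitting logarithms and the cap $kT$.*

We make three contributions.

First, we find the minimax regret for every level of dependence and every exchange size (Table 1). With independent noise, matroids and general constraints have the same minimax regret. With arbitrary noise, they differ by a factor $\sqrt{\min(d,k)}$.

Second, we give an oracle-efficient algorithm that attains this rate. It scores a set by the nuclear norm of its whitened feature matrix, which favors diverse sets. Some such change is necessary: maximizing a sum of per-arm feature scores loses the factor $\sqrt{\min(d,k)}$ even on partition matroids.

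Third, we answer the two questions that Takemura et al. (2021) left open. For independent noise, the C²UCB algorithm is optimal under general constraints, and hence optimal regret does not require a known reward bound.

Dependence is well studied in semi-bandits without features. There, regret bounds can adapt to the covariance (Degenne and Perchet 2016; Zhou et al. 2024), and gap-dependent bounds for matroids are unaffected by dependence (Kveton et al. 2014). Those bounds grow polynomially with the number of arms, as do the bounds for general function classes (Qin and Zhang 2026). Ours do not depend on it. For linear bandits with dependence across rounds, Abélès et al. (2025) lose a factor of the mixing time. Takemura and Ito (2019) and Chan et al. (2021) observed that diverse batches help empirically. Our results identify a setting in which diversity changes the minimax rate.

## 2 Problem Setting

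In round $t\in[T]$, the learner observes vectors $\{x_t(i)\}_{i\in[N]}\subseteq\mathbb R^d$ and a nonempty family $\mathcal S_t$ of $k$-element subsets of $[N]$. Both may depend on the past and on the unknown parameter $\theta^*$. The learner chooses $I_t\in\mathcal S_t$ and observes $r_t(i)=\theta^{*\top}x_t(i)+\eta_t(i)$ for $i\in I_t$. The regret is

$$\mathrm{Reg}(T)=\sum_{t\in[T]}\Big(\max_{I\in\mathcal S_t}\sum_{i\in I}\theta^{*\top}x_t(i)-\sum_{i\in I_t}\theta^{*\top}x_t(i)\Big).$$

We assume $\|x_t(i)\|\le L$, $\|\theta^*\|\le S$ and $|\theta^{*\top}x_t(i)|\le B$. Let $X_t\in\mathbb R^{k\times d}$ have the chosen vectors as rows, and let $r_t,\eta_t\in\mathbb R^k$ be the corresponding rewards and noises. Let $\mathcal F_t$ contain everything up to and including the choice of $I_t$. We use the noise assumption of Takemura et al. (2021).

**Assumption 1.** For all $t$, $i\in I_t$ and $s\in\mathbb R$, we have $\mathbb E[\exp(s\eta_t(i))\mid\mathcal F_t]\le\exp(s^2R^2/2)$.

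Two further parameters classify the instances.

**Definition 1.** The noise has *dependence level* $\rho\in[1,k]$ if, for all $t$ and $v\in\mathbb R^k$,
$$\mathbb E[\exp(v^\top\eta_t)\mid\mathcal F_t]\le\exp(\rho R^2\|v\|^2/2).$$

Conditionally independent noise has level $1$. Assumption 1 always implies level $k$, because Jensen's inequality with weights $|v_i|/\|v\|_1$ bounds the left side by $\exp(R^2\|v\|_1^2/2)$. Gaussian noise with variance $R^2$ and pairwise correlation $c\ge0$ has level $1+(k-1)c$.

**Definition 2.** The constraints have *exchange size* $m\in[k]$ if $|J\setminus I|\le m$ whenever the indicator vectors of $I$ and $J$ are adjacent vertices of $\operatorname{conv}\{\mathbf 1_K:K\in\mathcal S_t\}$.

Every family has exchange size $k$. The families of exchange size $1$ are exactly the base families of matroids (Gelfand et al. 1987). They include top-$k$ selection, one choice for each of $k$ users, and spanning trees.

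The learner has an oracle that maximizes $w(I)=\sum_{i\in I}w(i)$ over $\mathcal S_t$ for any $w\in\mathbb R^N$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The notation $\tilde O$ hides logarithms of $d$, $k$, $T$, $1/\delta$ and $2+LS/R$.

## 3 Regret Analysis of the C²UCB Algorithm

### 3.1 Existing Analyses

The C²UCB algorithm (Qin, Chen, and Zhu 2014) maintains $V_t=\lambda\,\mathrm{Id}+\sum_{s\le t}X_s^\top X_s$ and the ridge estimate $\hat\theta_t$. It plays the feasible set maximizing the sum of $\hat\theta_t^\top x_t(i)+\alpha_t\|x_t(i)\|_{V_{t-1}^{-1}}$. Its analyses work on the event

$$\|\hat\theta_t-\theta^*\|_{V_{t-1}}\le\alpha_t\quad\text{for all }t\in[T].\tag{1}$$

They obtain (1), with $\lambda=R^2d/S^2$ and $\alpha_t=\tilde O(R\sqrt d)$, by applying Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011) to the $kT$ observations one at a time. This requires each noise to remain sub-Gaussian given the earlier noises *of the same round*. Conditional independence ensures this, but Assumption 1 does not.

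The older bound $\tilde O(\max(\sqrt d,\sqrt k)\sqrt{dkT})$ for C²UCB happens to have the same form as our matroid rate. It rests on the same step, and Theorem 4 below shows that it also fails under Assumption 1 alone.

### 3.2 Improved Regret Bound

On the event (1), Takemura et al. (2021) proved that C²UCB is optimal for partition matroids and left general constraints open. Their argument counts uncertain arms. Counting uncertain rounds instead, as in analyses of parallel bandits (Chan et al. 2021), settles the question.

**Theorem 1.** Let $\Gamma=d\log_2(1+L^2kT/(d\lambda))$ and $\alpha=\max_t\alpha_t$. On the event (1), for arbitrary constraints, C²UCB satisfies
$$\mathrm{Reg}(T)\le2\alpha\sqrt{kT\Gamma}+2Bk\Gamma.$$
In particular, for conditionally independent noise its regret is $\tilde O(Rd\sqrt{kT}+Bdk)$ with probability $1-\delta$.

*Proof.* Let $f_t=\sum_{i\in I_t}\|x_t(i)\|_{V_{t-1}^{-1}}^2$. Since $\det(\mathrm{Id}+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we have $\det V_t\ge(1+f_t)\det V_{t-1}$. Therefore
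$$\sum_t\min(1,f_t)\le\log_2\det(V_T/\lambda)\le\Gamma.$$
At most $\Gamma$ rounds have $f_t>1$, and each costs at most $2Bk$. By (1), any other round costs at most $2\alpha\sum_{i\in I_t}\|x_t(i)\|_{V_{t-1}^{-1}}\le2\alpha\sqrt{kf_t}$. The Cauchy–Schwarz inequality completes the proof. ∎

## 4 Proposed Algorithm

Under arbitrary dependence we do not know the direction of $\eta_t$, but its length is still $\tilde O(R\sqrt k)$. Our main estimator uses only this length. The progress it makes in a round turns out to be the nuclear norm of the whitened feature matrix, so we use that norm as the exploration bonus. It equals $\sqrt k$ for $k$ copies of a unit vector and $k$ for $k$ orthonormal vectors. C²UCB gives these two sets the same bonus.

### 4.1 Matrix-Weighted Estimation

Fix $\delta\in(0,1]$ and an upper bound $\bar\rho\in[\rho,k]$. The choice $\bar\rho=k$ is always valid. Put

$$\ell=\ln\frac{14kT}{\delta},\qquad h=\frac1{640\,\ell},\qquad\lambda=\frac{R^2}{S^2},\qquad\gamma=2\log_2\Big(2+\frac{kTLS}{R}\Big).$$

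We run two estimators on the same data. Each has its own copy of the variables below, starting from $V_0=\lambda\,\mathrm{Id}$ and $\hat\theta_1=0$. In round $t$, let $z_t(i)=V_{t-1}^{-1/2}x_t(i)$ and $Z_t=X_tV_{t-1}^{-1/2}$. The estimators differ only in a weight matrix $P_t\in\mathbb R^{k\times d}$.

- The *Frobenius estimator* takes $P_t=Z_t/\|Z_t\|_F$.
- The *nuclear estimator* takes the polar factor $P_t=UW^\top$, where $Z_t=U\Sigma W^\top$ is a compact singular value decomposition.

If $Z_t=0$, take $P_t=0$. In both cases $\|P_t\|_{\rm op}\le1$ and $P_t^\top Z_t\succeq0$. The trace of $P_t^\top Z_t$ is $\|Z_t\|_F$ in the first case and $\|Z_t\|_*$ in the second.

If $\|P_t^\top Z_t\|_{\rm op}\le h$, set $Q_t=P_t$. Otherwise set $Q_t=hP_t/\|P_t^\top Z_t\|_{\rm op}$ and call the round *clipped* for that estimator. The update is

$$
\begin{aligned}
H_t&=Q_t^\top Z_t, & g_t&=Q_t^\top(r_t-X_t\hat\theta_t),\\
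V_t&=V_{t-1}^{1/2}(\mathrm{Id}+H_t)V_{t-1}^{1/2},\quad & \hat\theta_{t+1}&=\hat\theta_t+V_{t-1}^{-1/2}(\mathrm{Id}+H_t)^{-1}g_t .
\end{aligned}\tag{2}
$$

The confidence radius is computed from the observed residuals:

$$\beta_t^2=160\,\ell\Big(20\,\ell^2\bar\rho R^2+\sum_{s<t}\|g_s\|^2\Big).$$

For $k=1$, this is ridge regression with weights inversely proportional to uncertainty. Such scalar weights have been used for robustness and variance adaptation (He et al. 2022; Zhao et al. 2023).

For the analysis, define
$$e_t=V_{t-1}^{1/2}(\hat\theta_t-\theta^*),\qquad a_t=e_t^\top H_te_t.$$
The first lemma controls both the current error $e_t$ and the accumulated errors $a_s$ in the directions that were played.

**Lemma 1.** With probability at least $1-\delta$, both estimators satisfy, for all $t\in[T]$,
$$\|e_t\|^2+\tfrac14\sum_{s<t}a_s\le\beta_t^2\qquad\text{and}\qquad\beta_t^2=O\big(\ell^3(\bar\rho R^2+\sigma^2T)\big).$$
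Here $\sigma^2=\rho R^2$ for the Frobenius estimator and $\sigma^2=kR^2$ for the nuclear estimator.

**Lemma 2.** Each estimator satisfies $\sum_{t\in[T]}\operatorname{tr}H_t\le d\gamma$ and has at most $d\gamma/h$ clipped rounds.

### 4.2 Choosing a Diverse Set

Fix a round and consider the nuclear estimator. Write $z_i=z_t(i)$ and $c(i)=\hat\theta_t^\top x_t(i)$. The algorithm keeps a guess $\hat m$ of the exchange size and sets
$$\alpha=\beta_t\sqrt{\hat m+k/d}.$$
For a set $I$, let $Z_I$ have rows $z_i^\top$ for $i\in I$. Our objective is
$$F(I)=c(I)+\alpha\|Z_I\|_*.$$
The nuclear norm has been used as a diversity heuristic in other settings (Cui et al. 2020). We will need only an approximate local maximum of $F$.

Let $G_I=(Z_I^\top Z_I)^{1/2}$, and let $p_i^\top$ for $i\in I$ be the rows of the polar factor of $Z_I$. Then $z_i=G_Ip_i$. Define bonuses and scores *relative to $I$* by

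$$
b_I(i)=\begin{cases}p_i^\top G_Ip_i,&i\in I,\\[2pt] \displaystyle\max_{\|u\|^2\le1/\hat m}\big(u^\top z_i-u^\top G_Iu\big),&i\notin I,\end{cases}
\qquad w_I(i)=c(i)+\alpha b_I(i).
$$

We have $b_I(I)=\|Z_I\|_*$, and hence $w_I(I)=F(I)$. The quadratic term discounts directions that $I$ already covers. The next lemma shows that these linear scores underestimate $F$ on all nearby sets. This is where the exchange size enters.

**Lemma 3.** If $|J\setminus I|\le\hat m$, then $F(J)\ge w_I(J)$.

Put $\varepsilon_I=\alpha(\|Z_I\|_*+1/T)$. Call $I\in\mathcal S_t$ *stable* if $w_I(J)\le w_I(I)+\varepsilon_I$ for all $J\in\mathcal S_t$.

**Lemma 4.** If $\|e_t\|\le\beta_t$ and $I$ is stable, then the regret of playing $I$ in round $t$ is at most
$$3\alpha\|Z_I\|_*+\frac\alpha T+\frac{2k}{\alpha}\,e_t^\top G_Ie_t .$$

Algorithm 1 finds a stable set. Its penalized step follows the idea of geometric scaling (Schulz and Weismantel 2002).

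> **Algorithm 1: Search for a stable set**
>
> 1. Let $I$ maximize $c$ over $\mathcal S_t$.
> 2. Let $J$ maximize $w_I$ over $\mathcal S_t$. If $w_I(J)\le w_I(I)+\varepsilon_I$, return $I$.
> 3. Let $w'=w_I+(\varepsilon_I/k)\mathbf 1_I$, and call $K\in\mathcal S_t$ *improving* if $w'(K)>w'(I)$. Scan the elements $i$ of $J\setminus I$ once. If $i$ is still in $J$ and $(I\cup J)\setminus\{i\}$ contains an improving set, replace $J$ by that set.
> 4. If $|J\setminus I|\le\hat m$, set $I\leftarrow J$ and go to step 2. Otherwise set $\hat m\leftarrow|J\setminus I|$, recompute $\alpha$, and restart from step 1.

Each test in step 3 is one oracle call, with sufficiently negative weights on the excluded arms. The remaining work consists of singular value decompositions and concave quadratic maximizations over a ball, which we treat as exact.

**Lemma 5.** If $\hat m\le m$ initially, then $\hat m\le m$ throughout. Algorithm 1 returns a stable set or restarts within $O(k^2\gamma)$ oracle calls.

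### 4.3 Regret Bound

> **Algorithm 2: Proposed algorithm**
>
> Set $\hat m=1$. For $t=1,\dots,T$:
>
> 1. Using the Frobenius estimator, let $I^{\rm fro}$ maximize $\sum_{i\in I}\big(\hat\theta_t^\top x_t(i)+\beta_t\|z_t(i)\|\big)$ over $\mathcal S_t$. Put $\alpha_t^{\rm fro}=\beta_t\sqrt k$.
> 2. Using the nuclear estimator, obtain $I^{\rm nuc}$ from Algorithm 1. Let $\alpha_t^{\rm nuc}$ be the final value of $\alpha$.
> 3. Play $I^{\rm fro}$ if $\alpha_t^{\rm fro}\le\alpha_t^{\rm nuc}$, and play $I^{\rm nuc}$ otherwise.
> 4. Update both estimators by (2), using the set that was played.

Each restart increases $\hat m$, so there are fewer than $k$ restarts over the whole horizon. The algorithm uses neither $m$ nor $B$.

**Theorem 2.** Suppose that Assumption 1 holds, the noise has dependence level $\rho\le\bar\rho$, and the constraints have exchange size $m$. With probability at least $1-\delta$, Algorithm 2 satisfies
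$$\mathrm{Reg}(T)=O\Big(\gamma\ell^{3/2}Rd\sqrt{kT\min\big(\rho+\bar\rho/T,\ m+k/d\big)}+\gamma\ell Bdk\Big).$$

*Proof sketch.* Clipped rounds cost $\tilde O(Bdk)$ in total. In the other rounds, the bonus is a multiple of $\operatorname{tr}H_t$, and Lemma 2 bounds the sum of these traces. The last term of Lemma 4 is a multiple of $a_t$, and Lemma 1 bounds the sum of these errors. The total is $\tilde O(d\min(\alpha_T^{\rm fro},\alpha_T^{\rm nuc}))$. Appendix A.7 gives the full proof. ∎

With $\bar\rho=\rho$, the bound is
$$\tilde O\Big(Rd\sqrt{kT\min(\rho,\,m+k/d)}+Bdk\Big).\tag{3}$$
With $\bar\rho=k$, the algorithm knows nothing about the dependence and pays at most an additional $\tilde O(Rdk)$. Hence, when $R=O(B)$ or $T\ge k$, one algorithm attains (3) simultaneously for all $\rho$ and $m$.

## 5 Lower Bounds

We use three types of instance. They capture the effects of long exchanges, shocks to the parameter, and delayed feedback.

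The first two types share their arms. There are $k$ slots, and each slot contains one arm for every vector in $\{-1,1\}^d$. Every feasible set takes one arm from each slot, and taking the same vector in all slots is always feasible. The parameter lies in $\Theta=\{-\epsilon,\epsilon\}^d$. The following lemma is the usual hypercube argument (Lattimore and Szepesvári 2020, Chapter 24).

**Lemma 6.** Let $D>0$ and $\epsilon=\min\big(B/d,\ R/(2\sqrt{TD})\big)$. Suppose that, for every set the learner may play, the reward distributions under two parameters in $\Theta$ that differ in one coordinate have KL divergence at most $2\epsilon^2D/R^2$. Then, for some $\theta^*\in\Theta$,
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac14\min\big(BkT,\ Rdk\sqrt{T/D}\big).$$

*Proof.* Let $\theta$ and $\theta'$ differ only in coordinate $j$, with $\theta_j=\epsilon$. By the chain rule and Pinsker's inequality, the laws of the interaction are within total variation $\epsilon\sqrt{TD}/R\le1/2$. Let $n_j\in[0,kT]$ count the played arms whose $j$-th coordinate is $-1$. Then
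$$\mathbb E_\theta[n_j]+\mathbb E_{\theta'}[kT-n_j]\ge kT/2.$$
Each wrong sign costs $2\epsilon$. Summing over $j$ and averaging over $\Theta$ gives expected regret at least $\epsilon dkT/2$. ∎

**Theorem 3.** For all $d,k,T\ge1$, $R,B>0$, $\rho\in[1,k]$ and $m\in[k]$, and for every algorithm, there is an instance satisfying Assumption 1, with dependence level $\rho$, exchange size $m$ and $LS\le B\sqrt d$, such that
$$\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(\min\Big(Rd\sqrt{kT\min(\rho,\,m+k/d)}+Bdk,\ BkT\Big)\Big).$$

*Proof.* **Long exchanges.** We adapt the correlated paths of Kveton et al. (2015). Let $n=\min(m,\lfloor\rho\rfloor)$, and divide the slots into $\lceil k/n\rceil$ bundles of size at most $n$. A set is feasible if it uses a single vector within each bundle. The polytope is a product of simplices, so an edge changes one bundle, and the constraints have exchange size $m$.

Give all arms in a bundle the same $\mathcal N(0,R^2)$ noise, independently across bundles and rounds. The noise covariance has norm at most $nR^2\le\rho R^2$. A round reveals $\lceil k/n\rceil$ independent Gaussians, and flipping one coordinate of the parameter moves each mean by $2\epsilon$. Lemma 6 applies with $D=\lceil k/n\rceil\le2k/n$ and gives
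$$\Omega\big(\min\big(BkT,\ Rd\sqrt{kT\min(\rho,m)}\big)\big).$$

**Parameter shocks.** Allow every choice of one arm per slot, which is a partition matroid. Let
$$\eta_t=X_t\zeta_t,\qquad\zeta_t\sim\mathcal N(0,R^2M_t),\qquad M_t=\big(d\,\mathrm{Id}+X_t^\top X_t/\rho\big)^{-1}.$$
Every arm satisfies $x^\top M_tx\le\|x\|^2/d=1$, so Assumption 1 holds. Also $X_tM_tX_t^\top\preceq\rho\,\mathrm{Id}$, so the noise has level $\rho$.

Given $X_t$, the rewards are a function of $\theta^*+\zeta_t$. Every diagonal entry of $M_t^{-1}$ equals $d+k/\rho$. By the data processing inequality, Lemma 6 applies with $D=d+k/\rho$. Since $k/D\ge\frac12\min(\rho,k/d)$, it gives
$$\Omega\big(\min\big(BkT,\ Rd\sqrt{kT\min(\rho,k/d)}\big)\big).$$

**Delayed feedback.** This instance follows Takemura et al. (2021). Draw $\theta^*$ uniformly from $\{-B,B\}^d$ and use no noise. In round $t\le\min(d,T)$, each slot offers the $t$-th standard basis vector and its negative. In later rounds all features are zero. The sign of $\theta_t^*$ is independent of the history before round $t$, so the expected regret is $Bk\min(d,T)$.

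Since $\min(\rho,m+k/d)\le\min(\rho,m)+\min(\rho,k/d)$, the largest of the three bounds proves the theorem. ∎

Theorem 2 with $\bar\rho=\rho$ and $\delta=1/T$, together with the trivial bound $2BkT$, now gives our main result.

**Corollary 1.** For $LS\ge B\sqrt d$ and an unrestricted number of arms, the minimax expected regret over instances satisfying Assumption 1 with dependence level $\rho$ and exchange size $m$ is
$$\tilde\Theta\Big(\min\Big(Rd\sqrt{kT\min(\rho,\,m+k/d)}+Bdk,\ BkT\Big)\Big).$$

Next we show that the standard algorithms cannot attain this rate. A *score rule* selects in each round a function of the feature vector, possibly at random, and maximizes its sum over the feasible sets. It breaks ties by an ordering of the feature vectors. With such tie-breaking, this class contains C²UCB, the modification by Takemura et al. (2021), and Thompson sampling with one sampled parameter per round (Wen, Kveton, and Ashkan 2015), under any tuning.

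**Theorem 4.** For every score rule and every $\rho\in[1,k]$, there is a partition matroid instance satisfying Assumption 1 with dependence level $\rho$ such that
$$\mathbb E\,\mathrm{Reg}(T)=\Omega\big(\min(BkT,\ Rd\sqrt{\rho kT})\big).$$

*Proof.* Allow every choice of one arm per slot, and use the bundled noise above with $n=\lfloor\rho\rfloor$. A score rule plays the same vector in all slots. Lemma 6 therefore applies with $D=\lceil k/n\rceil$. ∎

For example, let $\rho=k=d$ and let $T$ be large. On matroids, score rules have regret $\Omega(d^2\sqrt T)$, whereas Algorithm 2 has regret $\tilde O(d^{3/2}\sqrt T)$.

Like the instances of Takemura et al. (2021), ours have exponentially many arms. A polynomial separation between matroids and general constraints already holds with $N=kd$. Jin (2026, Theorem 1) proves an $\Omega(d^{3/4}\sqrt T)$ bound for linear bandits with $d\ge2$ adaptively chosen arms per round, $R=L=S=1$ and $T\ge d^2$. Replacing each arm by a bundle of $k$ copies with common noise multiplies this bound by $k$. For $k\ge d$, Theorem 2 gives $\tilde O(k\sqrt{dT})$ on every matroid.

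## 6 Conclusion

We determined, up to logarithmic factors, the minimax regret of the CCS problem with dependent rewards. Dependence multiplies the leading term by $\sqrt{\min(\rho,m+k/d)}$. When the constraints permit small exchanges, the learner can offset much of the dependence by diversifying its choice, and a linear optimization oracle suffices to do so.

Our lower bound is for the worst family of a given exchange size, and a particular family may be easier. The exact rate for bipartite matchings remains open, as does the extension to nonlinear reward models.

## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abélès, B.; Clerico, E.; Flynn, H.; and Neu, G. 2025. Linear bandits with non-i.i.d. noise. arXiv:2505.20017.
- Bhatia, R. 1997. *Matrix Analysis*. Springer.
- Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
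- Chan, J.; Pacchiano, A.; Tripuraneni, N.; Song, Y. S.; Bartlett, P.; and Jordan, M. I. 2021. Parallelizing contextual bandits. arXiv:2105.10590.
- Cui, S.; Wang, S.; Zhuo, J.; Li, L.; Huang, Q.; and Tian, Q. 2020. Towards discriminability and diversity: Batch nuclear-norm maximization under label insufficient situations. *CVPR*.
- Degenne, R.; and Perchet, V. 2016. Combinatorial semi-bandit with known covariance. *NeurIPS*.
- Gelfand, I. M.; Goresky, R. M.; MacPherson, R. D.; and Serganova, V. V. 1987. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics* 63.
- He, J.; Zhou, D.; Zhang, T.; and Gu, Q. 2022. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kveton, B.; Wen, Z.; Ashkan, A.; Eydgahi, H.; and Eriksson, B. 2014. Matroid bandits: Fast combinatorial optimization with learning. *UAI*.
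- Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Qin, H.; and Zhang, C. 2026. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Qin, L.; Chen, S.; and Zhu, X. 2014. Contextual combinatorial bandit and its application on diversified online recommendation. *SDM*.
- Schulz, A. S.; and Weismantel, R. 2002. The complexity of generic primal algorithms for solving general integer programs. *Mathematics of Operations Research* 27.
- Takemura, K.; and Ito, S. 2019. An arm-wise randomization approach to combinatorial linear semi-bandits. *ICDM*.
- Takemura, K.; Ito, S.; Hatano, D.; Sumita, H.; Fukunaga, T.; Kakimura, N.; and Kawarabayashi, K. 2021. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.
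- Wainwright, M. J. 2019. *High-Dimensional Statistics*. Cambridge University Press.
- Wen, Z.; Kveton, B.; and Ashkan, A. 2015. Efficient learning in large-scale combinatorial semi-bandits. *ICML*.
- Zhao, H.; He, J.; Zhou, D.; Zhang, T.; and Gu, Q. 2023. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*.
- Zhou, J.; Gaillard, P.; Rahier, T.; Zenati, H.; and Arbel, J. 2024. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. arXiv:2402.15171.

## A Proofs

### A.1 Known Results

**Fact 1** (Wainwright 2019, Chapter 2). If $Y$ is $\tau$-sub-Gaussian, then $\mathbb EY=0$, $\mathbb EY^2\le\tau^2$ and $\mathbb E\exp(Y^2/(4\tau^2))\le\sqrt2$. Moreover, $\Pr(Y<-y)\le\exp(-y^2/(2\tau^2))$ for $y>0$.

**Fact 2** (Ville's inequality). A nonnegative supermartingale starting at $1$ ever reaches $y>0$ with probability at most $1/y$.

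**Fact 3** (Bhatia 1997). We have $\|Z\|_*=\max\{\operatorname{tr}(Y^\top Z):\|Y\|_{\rm op}\le1\}$. If $0\preceq A\preceq A'$, then $A^{1/2}\preceq A'^{1/2}$.

**Fact 4.** If a vertex of a polytope does not maximize a linear function, then some adjacent vertex has a larger value. An edge of a face is an edge of the polytope.

### A.2 Proof of Lemma 1

Fix one estimator. Let $\xi_t=Q_t^\top\eta_t$, so that $g_t=\xi_t-H_te_t$. The quantities $Q_t$, $H_t$ and $e_t$ are $\mathcal F_t$-measurable, and they satisfy $\|Q_t\|_{\rm op}\le1$ and $0\preceq H_t\preceq h\,\mathrm{Id}$. Put $\nu^2=20\ell^2\bar\rho R^2$ and

$$\nu_t^2=\nu^2+\sum_{s<t}\|\xi_s\|^2,\qquad\hat\nu_t^2=\nu^2+\sum_{s<t}\|g_s\|^2,\qquad\Psi_t=\|e_t\|^2+\tfrac14\sum_{s<t}a_s .$$

**Step 1: A deterministic recursion.** By (2),
$$V_{t-1}^{1/2}(\hat\theta_{t+1}-\theta^*)=(\mathrm{Id}+H_t)^{-1}(e_t+\xi_t).$$
Hence $\|e_{t+1}\|^2=(e_t+\xi_t)^\top(\mathrm{Id}+H_t)^{-1}(e_t+\xi_t)$. Because $0\preceq H_t\preceq\mathrm{Id}$, we have
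$$(\mathrm{Id}+H_t)^{-1}\preceq\mathrm{Id}-\tfrac12H_t,\qquad(e_t+\xi_t)^\top H_t(e_t+\xi_t)\ge\tfrac12a_t-\|\xi_t\|^2.$$
It follows that $\Psi_{t+1}\le\Psi_t+2e_t^\top\xi_t+2\|\xi_t\|^2$. Since $\Psi_1\le\lambda S^2=R^2\le\nu^2$,
$$\Psi_t\le2\nu_t^2+2\sum_{s<t}e_s^\top\xi_s.\tag{4}$$

**Step 2: The size of the noise.** We claim that $\|\xi_t\|^2/\sigma^2$ is at most a convex combination, with $\mathcal F_t$-measurable weights, of squares of conditionally $1$-sub-Gaussian variables.

For the nuclear estimator, this follows from $\|\xi_t\|^2\le\sum_{i\in I_t}\eta_t(i)^2$ and Assumption 1. For the Frobenius estimator, the columns $q_j$ of $Q_t$ satisfy $\sum_j\|q_j\|^2\le1$. Moreover, $\|\xi_t\|^2=\sum_j(q_j^\top\eta_t)^2$, and $q_j^\top\eta_t$ is $\sigma\|q_j\|$-sub-Gaussian. Any unused weight can be placed on the zero variable.

Jensen's inequality and Fact 1 give $\mathbb E[\exp(\|\xi_t\|^2/(4\sigma^2))\mid\mathcal F_t]\le\sqrt2$. By Markov's inequality, with probability at least $1-\exp(-\ell)$,
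$$\sum_{t\in[T]}\|\xi_t\|^2\le4\sigma^2(T\ln\sqrt2+\ell)\le6\ell\sigma^2T.\tag{5}$$
On this event, $\nu_t^2\le(1+kT)\nu^2$ for all $t$.

**Step 3: The cross terms.** Let
$$\mathcal U=\{2^j\nu^2:0\le j\le\lceil\log_2(1+kT)\rceil\},$$
so that $|\mathcal U|\le2kT$. Fix $u\in\mathcal U$ and define
$$y_s=\frac{e_s^\top\xi_s}{4u}\,\mathbb 1\big(\|e_s\|^2\le20\ell u\big).$$
Since $e_s^\top\xi_s=(Q_se_s)^\top\eta_s$, the variable $y_s$ is conditionally sub-Gaussian with squared parameter at most $20\ell\rho R^2/(16u)\le1/(16\ell)$.

We use the inequality $\exp(y-y^2)\le1+y$ for $y\ge-1/2$, familiar from second-order regret bounds (Cesa-Bianchi, Mansour, and Stoltz 2007). For every real $y$, it implies
$$\exp(y-y^2)\le1+y+|y|\,\mathbb 1(y<-1/2).$$
By Fact 1, the conditional probability of $y_s<-1/2$ is at most $\exp(-2\ell)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E[\exp(y_s-y_s^2)\mid\mathcal F_s]\le1+\exp(-\ell)\le1+1/T.$$
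Apply Fact 2 to $(1+1/T)^{-t}\exp\big(\sum_{s\le t}(y_s-y_s^2)\big)$. With probability at least $1-\exp(1-\ell)$,
$$\sum_{s<t}y_s\le\ell+\sum_{s<t}y_s^2\quad\text{for all }t\in[T].\tag{6}$$
By a union bound, (5) and (6) hold for both estimators and all $u\in\mathcal U$ with probability at least $1-14kT\exp(-\ell)=1-\delta$. We work on this event from now on.

**Step 4: Bounding the error.** Fix $u\in\mathcal U$. We show by induction on $t$ that $\nu_t^2\le u$ implies $\Psi_t\le20\ell u$.

Suppose $\nu_t^2\le u$. Since $\nu_s$ is nondecreasing, the induction hypothesis makes all the indicators in $y_1,\dots,y_{t-1}$ equal to one. Also,
$$\sum_{s<t}y_s^2\le\frac{20\ell u\cdot u}{16u^2}=\frac{5\ell}4.$$
Thus (4) and (6) give $\Psi_t\le2u+8u\cdot\frac{9\ell}4\le20\ell u$, which completes the induction.

Choosing the smallest $u\in\mathcal U$ with $u\ge\nu_t^2$ yields
$$\Psi_t\le40\ell\nu_t^2.\tag{7}$$

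**Step 5: The observable radius.** By the triangle inequality and (7),
$$(\hat\nu_t-\nu_t)^2\le\sum_{s<t}\|H_se_s\|^2\le h\sum_{s<t}a_s\le160h\ell\nu_t^2=\nu_t^2/4.$$
Since $\beta_t^2=160\ell\hat\nu_t^2$, we obtain $40\ell\nu_t^2\le\beta_t^2\le360\ell\nu_t^2$. The first claim of the lemma follows from (7), and the second from (5). ∎

### A.3 Proof of Lemma 2

Since $H_tV_{t-1}^{1/2}=Q_t^\top X_t$,
$$\operatorname{tr}V_t-\operatorname{tr}V_{t-1}=\operatorname{tr}\big(V_{t-1}^{1/2}Q_t^\top X_t\big)\le\sqrt{\operatorname{tr}V_{t-1}}\;L\sqrt k .$$
Hence $\sqrt{\operatorname{tr}V_T}\le\sqrt{d\lambda}+TL\sqrt k/2$. Using $x\le\log_2(1+x)$ on $[0,1]$ and the AM–GM inequality,
$$\sum_t\operatorname{tr}H_t\le\sum_t\log_2\det(\mathrm{Id}+H_t)=\log_2\det\frac{V_T}{\lambda}\le d\log_2\frac{\operatorname{tr}V_T}{d\lambda}\le d\gamma.$$
A clipped round has $\operatorname{tr}H_t\ge\|H_t\|_{\rm op}=h$, which proves the second claim. ∎

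### A.4 Proof of Lemma 3

We must show $\|Z_J\|_*\ge b_I(J)$. Let $K=I\cap J$. The rows $p_i^\top$ for $i\in K$ form a matrix of operator norm at most one. Fact 3 therefore gives
$$\operatorname{tr}G_K=\|Z_K\|_*\ge\sum_{i\in K}p_i^\top z_i=b_I(K).\tag{8}$$
Since $Z_K^\top Z_K\preceq Z_I^\top Z_I$, it also gives $G_K\preceq G_I$. If $K$ is empty, we take $G_K=0$.

For $i\in J\setminus I$, let $u_i$ attain the maximum defining $b_I(i)$. Let $U$ have rows $u_i^\top$, and put $M=U^\top U$. Since $\operatorname{tr}M\le|J\setminus I|/\hat m\le1$, we have $0\preceq M\preceq\mathrm{Id}$. With $P_K$ the polar factor of $Z_K$, define
$$Y=\begin{pmatrix}P_K(\mathrm{Id}-M)^{1/2}\\ U\end{pmatrix}.$$
Then $Y^\top Y\preceq(\mathrm{Id}-M)+M=\mathrm{Id}$. List the rows of $Z_J$ with $K$ first. By Fact 3, $(\mathrm{Id}-M)^{1/2}\succeq\mathrm{Id}-M$ and $G_K\preceq G_I$,

$$
\begin{aligned}
\|Z_J\|_*&\ge\operatorname{tr}\big((\mathrm{Id}-M)^{1/2}G_K\big)+\sum_{i\in J\setminus I}u_i^\top z_i\\
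&\ge\operatorname{tr}G_K-\operatorname{tr}(MG_I)+\sum_{i\in J\setminus I}u_i^\top z_i\\
&=\operatorname{tr}G_K+b_I(J\setminus I).
\end{aligned}
$$

Combining this with (8) proves the lemma. ∎

### A.5 Proof of Lemma 4

Let $a=e_t^\top G_Ie_t$. The mean reward of arm $i$ is $\mu(i)=c(i)-e_t^\top z_i$.

For $i\notin I$, the vector $u=-e_t/\alpha$ is admissible in the definition of $b_I(i)$, because $\alpha\ge\beta_t\sqrt{\hat m}$. Hence
$$-e_t^\top z_i\le\alpha b_I(i)+a/\alpha.$$
For $i\in I$, the Cauchy–Schwarz inequality gives
$$|e_t^\top z_i|=|e_t^\top G_Ip_i|\le\sqrt{a\,b_I(i)}\le\alpha b_I(i)+a/\alpha.$$
Consequently, for every $J\in\mathcal S_t$,
$$\mu(J)\le w_I(J)+\frac{ka}\alpha,\qquad\mu(I)\ge w_I(I)-2\alpha\|Z_I\|_*-\frac{ka}\alpha.$$
Subtract these inequalities and use $w_I(J)-w_I(I)\le\varepsilon_I$. ∎

### A.6 Proof of Lemma 5

For any feasible $K$,
$$w'(K)-w'(I)=w_I(K)-w_I(I)-\frac{\varepsilon_I}{k}|I\setminus K|.\tag{9}$$
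Thus $J$ is improving when step 3 begins, and it remains improving throughout. The set $I\cup J$ only shrinks during the scan. At the end of the scan, therefore, every improving subset of $I\cup J$ contains $J\setminus I$.

The feasible subsets of $I\cup J$ are the vertices of a face of the polytope, and $I$ does not maximize $w'$ on this face. By Fact 4, some improving $K\subseteq I\cup J$ is adjacent to $I$. Then $K\setminus I=J\setminus I$, so $|J\setminus I|\le m$. This proves that $\hat m$ never exceeds $m$.

Suppose that step 4 moves from $I$ to $J$. Since $J\ne I$, Lemma 3 and (9) give
$$F(J)\ge w_I(J)>F(I)+\varepsilon_I/k.$$
Define $\Delta(I)=F(I)-\max_{K\in\mathcal S_t}c(K)+\alpha/T$. After step 1, $\Delta(I)\ge\alpha/T$. Because $V_{t-1}\succeq\lambda\,\mathrm{Id}$, every feasible $I$ satisfies
$$\Delta(I)\le\varepsilon_I\le\alpha\big(kLS/R+1/T\big).$$
Each move therefore multiplies $\Delta$ by at least $1+1/k$. There are at most $k\log_2(1+kTLS/R)$ moves before a return or restart, and each uses at most $k+1$ oracle calls. ∎

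### A.7 Proof of Theorem 2

Work on the event of Lemma 1. Both $\alpha_t^{\rm fro}$ and $\alpha_t^{\rm nuc}$ are nondecreasing in $t$. In every round, the value belonging to the candidate played is thus at most
$$\bar\alpha=\min(\alpha_T^{\rm fro},\alpha_T^{\rm nuc}).$$
We split the rounds into three groups.

**Rounds clipped for either estimator.** By Lemma 2, there are at most $2d\gamma/h$ of them. Their total regret is $O(\gamma\ell Bdk)$.

**Other rounds in which $I^{\rm fro}$ is played.** Use the variables of the Frobenius estimator. Since $|e_t^\top z_t(i)|\le\beta_t\|z_t(i)\|$ for all $i$, the regret of such a round is at most
$$2\beta_t\sum_{i\in I_t}\|z_t(i)\|\le2\beta_t\sqrt k\,\|Z_t\|_F\le2\bar\alpha\operatorname{tr}H_t.$$
By Lemma 2, the total is at most $2\bar\alpha d\gamma$.

**Other rounds in which $I^{\rm nuc}$ is played.** Use the variables of the nuclear estimator. Assume that this group is nonempty, and let $\tau$ be its last round. In these rounds $H_t=G_{I_t}$. By Lemmas 4 and 2, their total regret is at most
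$$3\bar\alpha d\gamma+\bar\alpha+2\sum_{t\le\tau}\frac{ka_t}{\alpha_t^{\rm nuc}}.$$

Let $A_t=\sum_{s\le t}a_s$. Since $a_t\le\|e_t\|^2$, Lemma 1 gives $A_t\le4\beta_t^2$. We also have $\alpha_t^{\rm nuc}\ge\beta_t\sqrt{k/d}$. Omitting terms with $a_t=0$, we obtain
$$\sum_{t\le\tau}\frac{ka_t}{\alpha_t^{\rm nuc}}\le2\sqrt{kd}\sum_{t\le\tau}\frac{a_t}{\sqrt{A_t}}\le4\sqrt{kdA_\tau}\le8\sqrt{kd}\,\beta_\tau\le8d\,\alpha_\tau^{\rm nuc}\le8d\bar\alpha.$$

Adding the three groups gives $\mathrm{Reg}(T)=O(\gamma d\bar\alpha+\gamma\ell Bdk)$. Finally, Lemmas 1 and 5 and $\bar\rho\le k$ imply

$$
\begin{aligned}
\bar\alpha^2&=O\Big(\ell^3R^2\min\big(k(\bar\rho+\rho T),\ (m+k/d)(\bar\rho+kT)\big)\Big)\\
&=O\Big(\ell^3R^2kT\min\big(\rho+\bar\rho/T,\ m+k/d\big)\Big).
\end{aligned}
$$

This proves the theorem. ∎
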